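\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ER}{\operatorname{ER}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\nconn}{\nleftrightarrow}
\newcommand{\mra}{\textsc{mra}}
\newcommand{\ppa}{\textsc{ppa}}

\title{On Pairwise Clustering from Noisy Labels on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of items is split into two hidden clusters, and a learner receives noisy similarity labels on the edges of a graph. Efficient algorithms with small misclassification error are known for special graphs, such as grids and expanders. We give one polynomial-time algorithm for all graphs. Suppose that some method, of unlimited running time, can predict the similarity of two items with inverse-polynomial advantage when labels are flipped independently at a constant rate. Then our algorithm predicts it with probability $1-o(1)$ at noise rate $1/\operatorname{polylog}N$, where $N$ is the size of the graph. Its expected misclassification error is at most twice that of the best such method, plus a negligible term. The noise may be correlated or semi-random, and for such noise we show that a logarithmic loss in the rate is unavoidable. As a consequence, $O(\log\log N)$ repetitions of each label suffice to compete with the statistically optimal method on every graph.
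\end{abstract}

\section{Introduction}

Pasteris, Vitale, Gentile and Herbster~\cite{pvgh} treat clustering as a prediction problem. The learner is told, for some pairs of items, whether they lie in the same cluster, and is charged for each item it misclassifies. In their analysis the pairs are uniformly random and the labels are correct. They close by asking for guarantees that do not depend on how the pairs are sampled and that can still be met efficiently.

For two clusters and correct labels this is easy: one propagates the labels through each connected component of the training graph. Noise changes the problem. A single wrong label on a spanning tree can misclassify half of the items, and minimizing the number of violated labels is the NP-hard problem of correlation clustering with two clusters~\cite{bbc}. Approximation algorithms do not settle the matter, because a clustering of nearly optimal cost may be wrong on one whole side of a sparse cut. The generic guarantee for propagation needs a noise rate below the inverse diameter of the graph, and that for approximation algorithms needs a rate below its conductance. Both are polynomially small already on a square grid.

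We show that \emph{wherever the similarity of two items can be learned at noise rate $r$, it can be learned in polynomial time at noise rate $(r/\log N)^{O(1)}$}. Nothing is assumed about degrees, expansion, planarity or edge connectivity. In particular the result covers sparse graphs, where exact recovery is impossible. The benchmark is Bayes optimal and faces independent noise, whereas our algorithm tolerates noise that is correlated or partly adversarial. In this noise model the factor $\log N$ cannot be removed. We do not know whether it can be removed for independent noise, and we have not tried to make the exponents practical.

The algorithm is agglomerative. Its main difficulty is that early merges make mistakes, which act as correlated noise in later merges. Losing even a constant factor in the error exponent at each merge would be fatal. We follow every merge by a repair step, after which all remaining mistakes are again accounted for by the \emph{original} noise. The same invariant then holds at every level.

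Section~\ref{s:prel} gives the notation and the learning setting. Section~\ref{s:algs} presents the algorithms, their guarantees and the lower bound. Section~\ref{s:conc} lists what remains open.

\subsection*{Related work}
The closest work is that of Globerson, Roughgarden, Sontag and Yildirim~\cite{grsy}, who study which graphs allow approximate recovery from noisy edge and vertex labels. They give an efficient algorithm for weakly expanding planar graphs and statistical bounds for some others, leaving efficient recovery on general graphs open. Later algorithms use tree decompositions together with vertex labels~\cite{frs}, the geometry of Euclidean lattices~\cite{ammss}, or spectral methods~\cite{zh}. On their own classes of graphs, several of these tolerate constant noise, which is more than we obtain. Makarychev, Makarychev and Vijayaraghavan~\cite{mmv} approximate the correlation clustering cost on arbitrary semi-random instances, and recover the planted clustering under further assumptions on the graph. Exact recovery is studied in~\cite{abbs,csg,ckst}; a general theory of approximate recovery is listed as future work in~\cite{csg}. The information--percolation bounds of~\cite{pw,ab} hold on every graph, but they are impossibility results. Our theorem is an algorithmic converse to them, up to the stated loss in the noise rate.

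Several ingredients are borrowed. The hierarchical decomposition is R\"acke's~\cite{racke}, in the polynomial-time form of~\cite{bkr}. The method of counting minimal cuts by percolation is due to Easo, Severo and Tassion~\cite{est}. The linear program in our merge step is a form of roof duality~\cite{hhs}. The repair step and its analysis follow the flip decoders for expander codes~\cite{ss}, especially~\cite{fgl}.

\section{Preliminaries and Notation}\label{s:prel}
Let $V$ be a set of $n$ items. A clustering into at most two clusters is a labeling $y\in\{\pm1\}^V$, up to a global sign. The \emph{misclassification error} of $z\in\{\pm1\}^V$ is
\[
\ER(z,y)=\min\bigl\{|\{v:z_v\ne y_v\}|,\ |\{v:z_v=y_v\}|\bigr\}.
\]
Graphs are undirected and may have parallel edges. For a graph $H$, we write $H[S]$ for the subgraph induced by $S$. For $U\subseteq S$, the \emph{cut} $\partial_SU$ is the set of edges between $U$ and $S\setminus U$. A \emph{bond} of a connected graph is a cut whose two sides are nonempty and connected. The symmetric difference of two cuts is a cut, and every cut is a disjoint union of bonds. The \emph{error cut} of $z$ is the set of edges $uv$ with $z_uz_v\ne y_uy_v$. An edge $uv$ with label $\sigma_{uv}\in\{\pm1\}$ is \emph{violated} by $z$ if $z_uz_v\ne\sigma_{uv}$.

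Under $\PP^H_q$, each edge of $H$ is erased independently with probability $q$ and is otherwise \emph{open}. We write $u\conn v$ if an open path joins $u$ and $v$.

A \emph{hierarchy} of a connected graph $H$ is a rooted tree of vertex sets, called \emph{cells}. The root is $V(H)$, the leaves are the singletons, and each non-singleton cell is partitioned by its two or more children. For a non-singleton cell $S$ and $v\in S$, let $w_S(v)$ be the number of edges of $H$ at $v$ that leave the child of $S$ containing $v$. This includes edges that leave $S$. Put $w_S(U)=\sum_{v\in U}w_S(v)$.

We use three published algorithms. Here $N$ bounds the number of vertices plus edges.
\begin{description}
\item[(H)] One can compute in polynomial time a hierarchy and an integer $\beta=O(\log^3N)$ such that, for every non-singleton cell $S$ and every $U\subseteq S$,
\begin{equation}\label{e:linked}
\min\{w_S(U),w_S(S\setminus U)\}\le\beta\,|\partial_SU|.
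\end{equation}
This is the cut form of the result of~\cite{bkr} that the demands $w_S(u)w_S(v)/w_S(S)$ can be routed inside $H[S]$ with congestion $O(\log^3N)$. It implies that each $H[S]$ is connected.
\item[(A)] If some labeling violates at most an $\varepsilon$ fraction of the edges, hyperplane rounding finds one that violates an $O(\sqrt\varepsilon)$ fraction~\cite{gw}. By repetition, the failure probability is at most $e^{-N}$.
\item[(F)] If some labeling violates at most $\ell$ edges, one that violates the fewest can be found in time $2^\ell N^{O(1)}$. After subdividing the positive edges, this is edge bipartization~\cite{gghnw}.
\end{description}

\subsection{Learning setting}
The training pairs are the edges of an arbitrary graph $G=(V,E)$. Since our results hold for each $G$, they hold under every sampling distribution. The learner receives a label $\sigma_e\in\{\pm1\}$ for each $e\in E$. Let $Z$ be the set of edges violated by the hidden clustering $y$. The noise is \emph{$p$-spread} if
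\[
\PP(F\subseteq Z)\le p^{|F|}\qquad\text{for every }F\subseteq E .
\]
Apart from this, the joint law of $(y,Z)$ is arbitrary, and it is independent of the learner's random choices. Independent flips at rate $p$ are $p$-spread. So is \emph{semi-random} noise, where each edge is marked independently with probability $p$ and an adversary, who sees $y$ and all the marks, labels the marked edges.

Side information can be included in $G$ whenever its errors are spread. Noisy class labels are edges to one extra reference item. A side-information graph as in~\cite{pvgh} is a set of edges labeled $+1$, whose errors are its cut-edges. A worst-case bound on the cut-size alone is not covered.

Our benchmark is the following model: $y$ is uniform, and each label is flipped independently with probability $r$. Let $\OPT_r(u,v)\le 1/2$ be the least probability of mispredicting $y_uy_v$ in this model, and let $\OPT_r$ be the least expected misclassification error. Both minima range over all methods, whatever their running time.

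Throughout, $a\ge1$ is a fixed constant, $N\ge|V|+|E|$ is larger than a constant depending only on $a$, and $1/N\le r\le1/4$. (Raising $r$ from $1/4$ towards $1/2$ only weakens the benchmark.) We set
\[
\lambda=\frac{\log N}{r},\qquad \ell=\left\lceil\frac{(a+3)\log N}{\log\lambda}\right\rceil,\qquad \varepsilon=N^{-a-3},\qquad C=9000 .
\]
Thus $\lambda^{-\ell}\le\varepsilon$ and $\lambda^\ell=N^{O(a)}$.

\section{Algorithms and Analysis}\label{s:algs}
We first treat graphs in which no item is too weakly attached. Call a graph $H$ \emph{reliable} if $\PP^H_{2r}(u\conn v)\ge\varepsilon^2$ for all its vertices $u,v$. The Merge and Repair Algorithm (\mra, Algorithm~\ref{a:mra}) labels the cells of the hierarchy from the leaves to the root.

The algorithm uses a lazy random walk on the children of a cell $S$. From child $S_i$ the walk stays put with probability $1/2$. Otherwise it picks uniformly one of the $w_S(S_i)$ edges leaving $S_i$, crosses it if it leads to another child of $S$, and stays put if not. The walk is reversible with stationary weights $w_S(S_i)$, and by \eqref{e:linked} its conductance is at least $1/(2\beta)$. By Cheeger's inequality there is a $T=O(\beta^2\log N)$ such that, from any start, it is within total variation $1/10$ of stationarity after $T$ steps. Put $\eta=1/(5\beta T)$.

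\begin{algorithm}[t]
\caption{The Merge and Repair Algorithm.\label{a:mra}}
{\bf Input:} Reliable graph $H$; labels $\sigma$; parameters $r,a$.

Compute the hierarchy (H) and label each leaf $+1$. Process every other cell $S$ after its children $S_1,S_2,\dots$, as follows. Let $z$ be the union of their labelings, $F$ the set of edges joining different children, and $w=w_S$.
\begin{enumerate}
\item Set $\sigma'_e=\sigma_e$ for $e\in F$, and $\sigma'_{uv}=z_uz_v$ for edges inside a child. If $w(S)\le\lambda^{20}$, use (F) to find a labeling of $H[S]$ with the fewest violations of $\sigma'$, and go to Step 5.
\item \texttt{//Align.} Contract the children and label each $uv\in F$ by $\sigma_{uv}z_uz_v$. Use (A) to get signs $\tilde s_i$ for the children. For a $T$-step walk from $S_i$, multiply the labels of the edges crossed by the value of $\tilde s$ at the endpoint, and let $\hat s_i\in\{\pm1\}$ be the sign of the expectation. Set $h_v=\hat s_iz_v$ for $v\in S_i$.
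\item \texttt{//Smooth.} Find $x\in\{-1,0,1\}^S$ minimizing
\[
\sum_{uv\in E(H[S])}|x_u-\sigma'_{uv}x_v|-\eta\sum_{v\in S}w(v)h_vx_v .
\]
\item \texttt{//Complete.} Keep the nonzero values of $x$. On each connected component of $\{v:x_v=0\}$, use (F) to find a labeling with the fewest violations of $\sigma'$ inside that component.
\item \texttt{//Repair.} While $H[S]$ has a bond with at most $18\ell$ edges, at least three quarters of which violate the original labels $\sigma$, negate the labeling on one side of that bond.
\end{enumerate}
{\bf Output:} The labeling of the root.
\end{algorithm}

All steps take time $N^{O(a)}$. Step 2 computes a matrix power. In Step 3, solve the linear program over $[-1,1]^S$ and replace $x_v$ by $\operatorname{sign}(x_v)\mathbf 1\{|x_v|>\theta\}$. For uniform $\theta\in(0,1)$ this preserves the expected objective, so the best threshold is optimal. Each call to (F) is run with parameter $\ell$, and returns an arbitrary labeling if more violations are needed. The bonds for Step 5 are listed in advance by the sampling procedure of Lemma~\ref{l:bonds}.

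Call a set of edges \emph{noisy} if at least a quarter of them belong to $Z$. Call a labeling of a cell $S$ \emph{valid} if its error cut in $H[S]$ is a disjoint union of noisy bonds of $H[S]$. Validity is the invariant that the algorithm maintains.\footnote{The proofs of all results are in the appendix.}

\begin{theorem}\label{t:mra}
Let $H$ be reliable and let the noise be $p$-spread with $p\le\lambda^{-C}$. With probability at least $1-N^{-a-1}$, the output $\hat y$ of \mra\ is valid. Moreover, for all vertices $u,v$,
\[
\PP(\hat y_u\hat y_v\ne y_uy_v)\le\tfrac12\,p^{1/5}\,\PP^H_{2r}(u\nconn v)+N^{-a-1}.
\]
\end{theorem}

The steps have distinct roles. After Step 2, one wrong label may have caused polylogarithmically many mistakes. Step 3 gives this rough solution so little weight that, after Step 4, the error cut is locally at most a \emph{constant} multiple of the faults behind it. Step 5 can absorb a constant loss. It then restores the fraction $1/4$ in the definition of validity, so that nothing accumulates along the hierarchy.

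\subsection{Learning to Cluster}
A general graph is reduced to a reliable one by the Pruned Pivot Algorithm (\ppa, Algorithm~\ref{a:ppa}). The pruning does not look at the labels.

\begin{algorithm}[t]
\caption{The Pruned Pivot Algorithm.\label{a:ppa}}
{\bf Input:} Graph $G$; labels $\sigma$; pivot item $o$; parameters $r,a$.
\begin{enumerate}
\item Set $H\leftarrow G$.
\item Estimate every $\PP^H_{2r}(o\conn v)$ to within $\varepsilon$ by sampling. If some estimate is below $2\varepsilon$, delete one such vertex from $H$ and repeat this step.
\item Label $H$ by \mra. Label the deleted items by independent fair coins.
\end{enumerate}
{\bf Output:} The resulting labeling $\hat y$.
\end{algorithm}

\begin{theorem}\label{t:main}
Let $G$ be any graph, and let the noise be $p$-spread with $p\le(r/\log N)^C$. Then \ppa\ runs in time $N^{O(a)}$ and, for every item $v$,
\[
\PP(\hat y_o\hat y_v\ne y_oy_v)\le\OPT_r(o,v)+N^{-a}.
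\]
If $\OPT_r(o,v)\le\frac12-N^{-a}$, the bound improves to $p^{1/5}\OPT_r(o,v)+N^{-a}$.
\end{theorem}

\begin{corollary}\label{c:er}
Under the same assumptions, \ppa\ with a uniformly random pivot satisfies
\[
\E\,\ER(\hat y,y)\le2\OPT_r+N^{1-a}.
\]
The same bound is attained in polynomial time under independent noise of rate $r$ itself, if each training pair is labeled $O\bigl(1+\log\log N/\log(1/r)\bigr)$ times.
\end{corollary}

For constant $r$, the generic way to cope with noise is to repeat each label $\Theta(\log N)$ times, so that all majorities are correct. Corollary~\ref{c:er} lowers this overhead to $O(\log\log N)$. For $r\le1/\log N$ the overhead is an absolute constant.

Finally, the logarithm in Theorem~\ref{t:main} is needed, even for learners of unlimited running time.

\begin{theorem}\label{t:lower}
Fix $r\in(0,1/4]$. For all large $n$ there is a graph with $n$ vertices and $O(n^2)$ edges such that $\OPT_r=o(n)$, while under some semi-random noise of rate $O(r/\log n)$ and some random $y$, every algorithm has $\E\,\ER(\hat y,y)\ge n/5$.
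\end{theorem}

\section{Conclusions and Ongoing Research}\label{s:conc}
For two clusters, the noise that can be tolerated in polynomial time is related, on every training graph, to the noise that can be tolerated at all. The loss is a fixed power and a polylogarithmic factor, and a logarithmic factor is necessary against semi-random noise.

Two questions remain: i.\ whether independent noise of constant rate can be handled efficiently on every graph where recovery is possible, and ii.\ whether the exponents can be made small and the running time nearly linear. Three clusters would need further assumptions, since deciding whether even noise-free labels are consistent then contains graph $3$-colouring.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{t:mra}}
Since $N$ is large, $\lambda$ exceeds any constant we need, and
\[
\beta\le\lambda^4,\qquad T\le\lambda^{10},\qquad\eta\ge\lambda^{-15},\qquad\ell\le\lambda^2 .
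\]
We first count the bonds of a cell, and then analyze a single merge.

\subsubsection*{Counting bonds}
We use Harris's inequality, by which increasing events are positively correlated, and the following standard fact. If $\mathcal A$ is increasing, $k$ is a positive integer and $1-q'=(1-q)^{1/k}$, then
\begin{equation}\label{e:power}
\PP_{q'}(\mathcal A)\ge\PP_q(\mathcal A)^{1/k}\qquad\text{and}\qquad q/k\le q'\le q .
\end{equation}
Indeed, the edges open in all of $k$ independent samples from $\PP_{q'}$ form a sample from $\PP_q$. If this sample lies in $\mathcal A$, then so do all $k$ samples.

The next lemma is from~\cite{est}. We include its short proof.

\begin{lemma}\label{l:est}
In a connected graph, let the edges be open independently with probability at least $1/2$. Suppose that every vertex is joined to the set $R$ with probability at least $1/2$. Then any vertex $u$ is joined to all vertices of $R$ with probability at least $2^{-14|R|}$.
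\end{lemma}
\begin{proof}
Start with $X=\{u\}$. If some vertex has $\PP(x\conn X)<1/4$, then by connectivity some such $x$ has a neighbour $x'$ with $\PP(x'\conn X)\ge1/4$. By Harris's inequality $\PP(x\conn X)\ge1/8$. Add $x$ to $X$ and repeat.

For each added $x$, the event that it is joined to $R$ but to no earlier vertex of $X$ has probability at least $1/4$. At most $|R|$ of these events hold at once, because they involve different open components meeting $R$. So at most $4|R|$ vertices are added. At the end, each vertex of $R$ is joined to $X$ with probability at least $1/4$. Harris's inequality gives the bound $8^{-4|R|}4^{-|R|}$.
\end{proof}

For a bond $B$ of $H[S]$, its \emph{light side} $L(B)$ is the side of smaller $w_S$-weight, with ties broken in a fixed way. By \eqref{e:linked},
\begin{equation}\label{e:light}
w_S(L(B))\le\beta|B| .
\end{equation}

\begin{lemma}\label{l:bonds}
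For every cell $S$ and all $u,v\in S$, the bonds of $H[S]$ satisfy
\begin{equation}\label{e:pair}
\sum_{B\text{ separates }u,v}\lambda^{-5|B|}\le2\,\PP^{H[S]}_{2r}(u\nconn v).
\end{equation}
Consequently, for every edge $e$ and vertex $v$,
\begin{equation}\label{e:sums}
\sum_{B\ni e}\lambda^{-5|B|}\le2,\qquad\sum_{B:\,v\in L(B)}\lambda^{-5|B|}\le4 .
\end{equation}
All bonds with at most $18\ell$ edges can be listed in time $N^{O(a)}$, with failure probability at most $\varepsilon$.
\end{lemma}
\begin{proof}
Let $k=\lceil\log_2\varepsilon^{-2}\rceil$, $1-q=(1-2r)^{1/k}$ and $1-q'=(1-q)^{1/\beta}$. By reliability and \eqref{e:power}, any two vertices of $H$ are joined under $\PP_q^H$ with probability at least $1/2$. Also $q'\le 2r$ and $2^{-28}q'\ge2^{-27}r/(k\beta)\ge\lambda^{-5}$.

Consider the following experiment. Draw a sample from $\PP^{H[S]}_{q'}$, and let $K$ be the open component of $u$. If $v\notin K$, output $\partial_SO$, where $O$ is the component of $v$ in $H[S\setminus K]$.

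Let $B$ be a bond with $u\in L=L(B)$ and $v\notin L$. Let $R$ be the set of vertices of $L$ incident to an edge of $H$ that leaves $L$. By \eqref{e:light}, $|R|\le|B|+w_S(L)\le2\beta|B|$. A path from $L$ to $v$ meets $R$ before leaving $L$, so Lemma~\ref{l:est} applies to $H[L]$ under $\PP_q$. By \eqref{e:power}, under $\PP_{q'}$ the vertex $u$ is joined inside $L$ to all of $R$ with probability at least $2^{-28|B|}$. Independently, all of $B$ is erased with probability $(q')^{|B|}$. When both events hold, $R\subseteq K\subseteq L$. Since $S\setminus L$ is connected, it equals $O$, and the output is $B$. Thus $B$ is output with probability at least $\lambda^{-5|B|}$.

The experiment has at most one output, and has one only when $u\nconn v$. Summing over $B$, and then exchanging $u$ and $v$, gives \eqref{e:pair}. The first bound in \eqref{e:sums} is the case where $u,v$ are the ends of $e$. For the second, average \eqref{e:pair} over $u$ drawn with weights $w_S$; such a $u$ lies outside $L(B)$ with probability at least $1/2$.

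By \eqref{e:sums} there are at most $2N\lambda^{90\ell}$ bonds with at most $18\ell$ edges. Running the experiment $\lceil N\lambda^{90\ell}\rceil$ times for each ordered pair misses any one of them with probability at most $e^{-N}$.
\end{proof}

Put $\rho=2p^{1/4}\le\lambda^{-2200}$. Fixed disjoint edge sets $B_1,\dots,B_j$ are all noisy with probability at most $\prod_i\rho^{|B_i|}$, by a union bound over their subsets. Now let $\mathcal B$ be a fixed collection of edge sets, and let $\mathcal F\subseteq\mathcal B$ be any random family of disjoint noisy sets. For fixed numbers $c_B\ge0$, expanding the product gives
\begin{equation}\label{e:product}
\E\prod_{B\in\mathcal F}(1+c_B)\le\prod_{B\in\mathcal B}\bigl(1+c_B\rho^{|B|}\bigr)\le\exp\Bigl(\sum_{B\in\mathcal B}c_B\rho^{|B|}\Bigr).
\end{equation}
This holds however $\mathcal F$ is chosen. It is what allows all levels of the hierarchy to use the same labels.

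\subsubsection*{Faults and their charge}
Fix a non-singleton cell $S$. We use the notation of Algorithm~\ref{a:mra} and write $\partial=\partial_S$. Our goal is to show that
\begin{equation}\label{e:goal}
\PP(\text{all children of $S$ get valid labelings, but $S$ does not})\le5\varepsilon .
\end{equation}

The light side of a bond $B$ of a child $S_i$ is taken within that child. An edge that leaves $S_i$ also leaves a child of $S_i$, so $w(L(B))\le w_{S_i}(L(B))\le\beta|B|$. Call $B$ \emph{active} if $w(L(B))>0$.

Suppose that the children are valid. Fix a decomposition of their error cuts into noisy bonds, which we call \emph{error bonds}. Let $I$ be the union of the inactive error bonds. Obtain $y'$ from $y$ by negating, in turn, the light side of each inactive error bond. Then $y'_v=y_v$ whenever $w(v)>0$. Since the children are connected, there are signs $s_i$ with
\begin{equation}\label{e:signs}
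z_v=s_i\,y'_v\,(-1)^{|\{\text{active error bonds }B\,:\,v\in L(B)\}|}\qquad(v\in S_i).
\end{equation}

A \emph{fault} is an active error bond, or a singleton $\{e\}$ with $e\in F\cap Z$. Faults are disjoint and noisy, and their union $Z'$ is exactly the set of edges on which $y'$ violates $\sigma'$. They belong to the fixed collection $\mathcal B$ consisting of all active bonds of the children and all singletons from $F$. If some child is invalid, we declare that there are no faults and that $I=\emptyset$.

For an active bond $B$, let $F(B)$ be the set of edges of $F$ with an end in $L(B)$. For $B=\{e\}\subseteq F$, put $F(B)=B$ and $L(B)=\emptyset$. In both cases $|F(B)|\le\beta|B|$. Let $g(v,e)$ be the expected number of times that the $T$-step walk from the child containing $v$ crosses $e\in F$. Then
\begin{equation}\label{e:walk}
\sum_{e\in F}g(v,e)\le T,\qquad\sum_{v\in S}w(v)g(v,e)=T,
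\end{equation}
the second by stationarity. With $\deg_B(v)$ the number of edges of $B$ at $v$, define
\[
\alpha_U(B)=\sum_{v\in U}\Bigl[\deg_B(v)+\eta w(v)\Bigl(\mathbf 1\{v\in L(B)\}+4\sum_{e\in F(B)}g(v,e)\Bigr)\Bigr].
\]
The \emph{charge} of $U\subseteq S$ is $\ch(U)=\sum_{\text{faults }B}\alpha_U(B)$. It is nonnegative and additive over disjoint sets $U$.

\begin{lemma}\label{l:charge}
For every fixed $U\subseteq S$,
\[
\E\,\lambda^{720\ch(U)}\le\exp\bigl(\lambda^{-20}(w(U)+|\partial U|)\bigr).
\]
\end{lemma}
\begin{proof}
By \eqref{e:walk}, $\alpha_U(B)\le2|B|+\eta\beta|B|(1+4T)\le3|B|$. We claim that
\begin{equation}\label{e:mean}
\sum_{B\in\mathcal B}\alpha_U(B)\lambda^{-6|B|}\le13\,w(U)+8|\partial U| .
\end{equation}
For each $e\in F$, \eqref{e:sums} gives $\sum_{B:\,e\in F(B)}\lambda^{-5|B|}\le1+4+4$. So the terms containing $\eta$ contribute at most $\eta w(U)(4+36T)\le8w(U)$. The degree terms of the singletons from $F$ contribute at most $w(U)$.

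It remains to treat an active bond $B$ having an edge with an end in $U$. Let $R$ consist of the vertices of $U$ with $w(v)>0$, together with the ends of the edges of $\partial U$. We show that $L(B)$ meets $R$. If $L(B)\subseteq U$, this holds because $B$ is active. If $L(B)$ meets both $U$ and its complement, it contains an edge of $\partial U$, because it is connected. If $L(B)$ avoids $U$, the given edge of $B$ lies in $\partial U$ and has an end in $L(B)$. Since $2|B|\le\lambda^{|B|}$, \eqref{e:sums} bounds the degree terms of these bonds by $4|R|\le4w(U)+8|\partial U|$. This proves \eqref{e:mean}.

Apply \eqref{e:product} with $c_B=\lambda^{720\alpha_U(B)}-1$. By convexity $c_B\le\alpha_U(B)\lambda^{2160|B|}$, so $c_B\rho^{|B|}\le\lambda^{-34}\alpha_U(B)\lambda^{-6|B|}$. Now use \eqref{e:mean}.
\end{proof}

Call $S$ \emph{small} if $w(S)\le\lambda^{20}$, and \emph{large} otherwise. We define an event $\mathcal G$. In both cases it requires that all children be valid. For small $S$ it also requires $\ch(S)\le\ell$. For large $S$ it also requires that algorithm (A) not fail, and that
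\begin{align}
\ch(S)&\le\lambda^{-16}w(S),\label{e:global}\\
\ch(L(B))&<\max\{\ell,|B|/3\}\quad\text{for every bond $B$ of $H[S]$}.\label{e:local}
\end{align}

By Lemma~\ref{l:charge} and Markov's inequality, the condition on $\ch(S)$ fails with probability at most $\lambda^{-\ell}$ in either case. Next, let $W$ be the union of the light sides of fixed bonds of $H[S]$ of total size $b$. Then $w(W)+|\partial W|\le2\beta b$, so for every $t\ge0$,
\begin{equation}\label{e:tail}
\PP\bigl(\ch(W)\ge b/6+t\bigr)\le e^b\lambda^{-120b-720t}\le\lambda^{-5b-720t}.
\end{equation}
Take a single bond and $t=\ell/2$, and sum using \eqref{e:sums}. This shows that \eqref{e:local} fails with probability at most $2N\lambda^{-360\ell}$. Hence
\begin{equation}\label{e:G}
\PP(\text{all children are valid, but $\mathcal G$ fails})\le3\varepsilon .
\end{equation}

\subsubsection*{The merge}
\begin{lemma}\label{l:align}
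Let $S$ be large and let $\mathcal G$ hold. After negating $y$, $y'$ and all $s_i$ if necessary, every $U\subseteq S$ satisfies $f(U)+m(U)\le\ch(U)$. Here $f(U)$ is the number of edges of $Z'$ with an end in $U$, and $m(U)=\eta\,w(\{v\in U:h_v\ne y'_v\})$.
\end{lemma}
\begin{proof}
Call an edge $uv\in F$ between $S_i$ and $S_j$ \emph{corrupt} if $\sigma_{uv}z_uz_v\ne s_is_j$. By \eqref{e:signs}, each corrupt edge lies in $F(B)$ for some fault $B$. So there are at most $\beta\ch(S)\le\lambda^{-12}w(S)$ of them.

Since $|F|\le w(S)$, the signs $\tilde s$ given by (A) violate $O(\lambda^{-6})w(S)$ edges of the contracted graph. An edge between a child with $\tilde s_i=s_i$ and a child with $\tilde s_j\ne s_j$ is either corrupt or violated by $\tilde s$. By \eqref{e:linked}, one of these two groups of children has weight $O(\lambda^{-2})w(S)\le w(S)/10$. Choose the global sign so that it is the second group.

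The walk from $S_i$ therefore ends in the second group with probability at most $1/5$. If it ends in the first group and crosses no corrupt edge, the product in Step 2 equals $s_i$. So $\hat s_i\ne s_i$ is possible only if the walk crosses a corrupt edge with probability at least $1/4$.

By \eqref{e:signs}, if $h_v\ne y'_v$ with $v\in S_i$, then either $\hat s_i\ne s_i$ or $v\in L(B)$ for some fault $B$. Thus
\[
\mathbf 1\{h_v\ne y'_v\}\le\sum_{\text{faults }B}\Bigl(\mathbf 1\{v\in L(B)\}+4\sum_{e\in F(B)}g(v,e)\Bigr).
\]
The terms of $\ch(U)$ containing $\eta$ therefore bound $m(U)$, and the degree terms bound $f(U)$.
\end{proof}

Let $D$ be the error cut in $H[S]$, \emph{relative to $y'$}, of the labeling that enters Step 5.

\begin{lemma}\label{l:merge}
If $S$ is small, then $|D|\le2\ell$ on $\mathcal G$. If $S$ is large, then for every fixed edge set $\Gamma$ and every $t>0$,
\begin{equation}\label{e:spread}
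\PP\bigl(\mathcal G\text{ and }|D\cap\Gamma|\ge t\bigr)\le e^{8|\Gamma|}\lambda^{-72t}.
\end{equation}
\end{lemma}
\begin{proof}
Assume $\mathcal G$. If $S$ is small, $y'$ violates $|Z'|\le\ch(S)\le\ell$ of the labels $\sigma'$, and the optimal labeling violates no more. Hence $|D|\le2\ell$.

Let $S$ be large, and put $\delta_v=1-y'_vx_v\in\{0,1,2\}$. Let $U$ be a connected component of $\{v:\delta_v>0\}$. Let $J(U)\ge|\partial U|$ be the number of edges $uv$ with an end in $U$ and $\delta_u\ne\delta_v$. We establish three properties of $U$.

\emph{(i) The charge pays for $U$.} Replace $x$ by $y'$ on $U$, and consider the objective of Step 3. An edge outside $Z'$ costs $|\delta_u-\delta_v|$, so these edges save at least $J(U)-f(U)$. The edges of $Z'$ lose at most $2f(U)$. Vertices with $h_v=y'_v$ save at least $\eta w(U)-m(U)$, and the other vertices lose at most $2m(U)$. Since $x$ is optimal, Lemma~\ref{l:align} gives
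\begin{equation}\label{e:pay}
J(U)+\eta w(U)\le3f(U)+3m(U)\le3\ch(U).
\end{equation}

\emph{(ii) There is a bond $B_U\subseteq\partial U$ of $H[S]$ with $U\subseteq L(B_U)$.} For each component $O$ of $H[S\setminus U]$, the cut $\partial O$ is a bond, and these bonds partition $\partial U$. If each $O$ were the light side of its bond, \eqref{e:light} would give $w(S)\le w(U)+\beta|\partial U|$. But by \eqref{e:pay} and \eqref{e:global}, both terms on the right are at most $w(S)/10$. So some $O$ is not the light side, and we take $B_U=\partial O$.

\emph{(iii) At most $5\ch(U)$ edges of $D$ have an end in $U$.} By (i) and (ii), $\ch(L(B_U))\ge\ch(U)\ge|B_U|/3$. Then \eqref{e:local} forces $f(U)\le\ch(U)<\ell$. Each component of $\{x=0\}=\{\delta=1\}$ lies in one such $U$, so all calls to (F) in Step 4 succeed. Inside those components that lie in $U$, the computed labeling and $y'$ each violate at most $f(U)$ labels in total. So at most $2f(U)$ edges of $D$ lie there. Edges with $\delta_u=\delta_v\in\{0,2\}$ are not in $D$. At most $J(U)$ other edges have an end in $U$, and $J(U)+2f(U)\le5\ch(U)$.

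Now suppose that $|D\cap\Gamma|\ge t$. Every edge of $D$ has an end in some component $U$. Take the components that contain an end of an edge of $D\cap\Gamma$. Their bonds $B_U$ are disjoint; let $b$ be their total size and $W$ the union of their light sides. By (i), (iii) and additivity,
\[
\ch(W)\ge\max\{b/3,\ t/5\}\ge b/6+t/10 .
\]
Each of these light sides contains one of the at most $2|\Gamma|$ ends of edges of $\Gamma$. Sum \eqref{e:tail} over all sets of bonds with this property. By \eqref{e:sums}, the result is at most
\[
\lambda^{-72t}\prod_B\bigl(1+\lambda^{-5|B|}\bigr)\le\lambda^{-72t}e^{8|\Gamma|}.\qedhere
\]
\end{proof}

For every $S$, the bound \eqref{e:spread} also holds with $Z$ or $I$ in place of $D$. For $Z$, the probability is at most $2^{|\Gamma|}p^t$. For $I$, apply \eqref{e:product} to the inactive error bonds with $c_B=\lambda^{72|B\cap\Gamma|}-1$. By \eqref{e:sums} this gives $\E\lambda^{72|I\cap\Gamma|}\le e^{2|\Gamma|}$, and Markov's inequality applies.

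\subsubsection*{The repair}
Call two bonds of $H[S]$ \emph{adjacent} if they share an edge. The \emph{size} of a set of bonds is the sum of their sizes.

\begin{lemma}\label{l:families}
The sum of $\lambda^{-6\operatorname{size}(\mathcal K)}$ over all nonempty connected sets $\mathcal K$ of bonds of $H[S]$ is at most $N$.
\end{lemma}
\begin{proof}
Consider rooted trees with a bond at each node, in which the children of a node carry distinct bonds that meet its own. Give each tree the weight $\prod\lambda^{-6|B|}$ over its nodes. Let $\phi_d$ be the maximum, over edges $e$, of the total weight of the trees with at most $d$ levels whose root contains $e$. Then $\phi_0=0$, and if $\phi_d\le1$, \eqref{e:sums} gives
\[
\phi_{d+1}\le\max_e\sum_{B\ni e}\lambda^{-6|B|}\exp(|B|\phi_d)\le 6/\lambda\le1 .
\]
Each connected set has a spanning tree, and there are at most $N$ edges.
\end{proof}

Assume $\mathcal G$, and assume that the list of bonds for Step 5 is complete. The error cut $D_0$ of the labeling that enters Step 5, now relative to $y$, is contained in $D\cup I$. Decompose $D_0$ into disjoint bonds of $H[S]$, and add all bonds flipped in Step 5. Let $\mathcal K$ be a connected component of this set of bonds, $k$ its size, and $\Gamma$ the union of its bonds. Different components have disjoint sets $\Gamma$.

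A flip at $B$ changes which edges are violated only within $B$, and lowers their number by at least $|B|/2$. Initially, all violated edges lie in $D_0\cup Z$. So the flipped bonds of $\mathcal K$ have total size at most $2|(D_0\cup Z)\cap\Gamma|$. Its initial bonds have total size $|D_0\cap\Gamma|$. Hence
\[
|\Gamma|\le k\le3\,|(D\cup I\cup Z)\cap\Gamma| ,
\]
and one of $D$, $I$, $Z$ has at least $k/9$ edges in $\Gamma$.

For a fixed connected set of size $k>18\ell$, this happens together with $\mathcal G$ with probability at most $3e^{8k}\lambda^{-8k}\le\lambda^{-7k}$. This follows from Lemma~\ref{l:merge} and the remark after it; for small $S$ we use $|D|\le2\ell<k/9$. By Lemma~\ref{l:families}, except with probability $N\lambda^{-18\ell}\le\varepsilon$, every component has size at most $18\ell$.

In that case, consider the part of the final error cut that lies in one set $\Gamma$. It is a symmetric difference of bonds of $\mathcal K$, so it is a cut. It therefore splits into disjoint bonds with at most $18\ell$ edges each. Since Step 5 has stopped, fewer than three quarters of the edges of each such bond are violated. An edge of the error cut that is not violated belongs to $Z$. So each of these bonds is noisy, and the labeling of $S$ is valid. Together with \eqref{e:G} and the failure probability of the list, this proves \eqref{e:goal}.

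\begin{proof}[Proof of Theorem \ref{t:mra}]
The leaves are valid, and there are fewer than $N$ other cells. By \eqref{e:goal}, the root is valid except with probability $5N\varepsilon\le N^{-a-1}$. If it is valid and $\hat y_u\hat y_v\ne y_uy_v$, some noisy bond of $H$ separates $u$ from $v$. By \eqref{e:pair}, this has probability at most
\[
\sum_{B\text{ separates }u,v}\rho^{|B|}\le2\rho\lambda^5\,\PP^H_{2r}(u\nconn v)\le\tfrac12p^{1/5}\,\PP^H_{2r}(u\nconn v).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{c:er}}
\begin{proof}[Proof of Theorem \ref{t:main}]
Flipping a label with probability $r$ is the same as replacing it by a fair coin with probability $2r$. Tell the benchmark which labels were replaced. If the remaining edges do not join $o$ to $v$, then $y_oy_v$ is still uniform. Therefore
\begin{equation}\label{e:opt}
\OPT_r(o,v)\ge\tfrac12\,\PP^G_{2r}(o\nconn v).
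\end{equation}

By Hoeffding's inequality, $N^{O(a)}$ samples make all the estimates accurate except with probability $\varepsilon$. Condition on a pruning in which they are; this does not affect the noise. Every remaining vertex has $\PP^H_{2r}(o\conn v)\ge\varepsilon$, so $H$ is reliable by Harris's inequality. Deleting a vertex $x$ lowers the probability of $o\conn v$ by at most the current probability of $o\conn x$, which is below $3\varepsilon$. Hence
\begin{equation}\label{e:prune}
\PP^H_{2r}(o\nconn v)\le\PP^G_{2r}(o\nconn v)+3N\varepsilon\le2\OPT_r(o,v)+3N\varepsilon,
\end{equation}
where the left side is $1$ if $v$ was deleted.

If $v$ remains, Theorem~\ref{t:mra} and \eqref{e:prune} bound the error probability by $p^{1/5}\OPT_r(o,v)+2N^{-a-1}$. If $v$ is deleted, the error probability is $1/2$, and \eqref{e:prune} gives $1/2\le\OPT_r(o,v)+2N\varepsilon$. This last case cannot occur when $\OPT_r(o,v)\le1/2-N^{-a}$. Adding the probability $\varepsilon$ of an inaccurate estimate gives both claims.
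\end{proof}

\begin{proof}[Proof of Corollary \ref{c:er}]
A clustering with misclassification error $j$ mispredicts $2j(n-j)\le2jn$ ordered pairs. So $\sum_{o,v}\OPT_r(o,v)\le2n\OPT_r$. Also $\ER(\hat y,y)\le|\{v:\hat y_o\hat y_v\ne y_oy_v\}|$ for every $o$. Summing Theorem~\ref{t:main} over $v$ and averaging over $o$ proves the first claim.

For odd $k$, the majority of $k$ independent labels is wrong with probability at most $(4r(1-r))^{k/2}$, independently across pairs. This is at most $\lambda^{-C}$ for a suitable $k=O(\log\lambda/\log(1/r))$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
\begin{proof}
Join two hubs $u,v$ by $M=\lfloor\sqrt n\rfloor$ internally disjoint paths of length $k=\lfloor\log n/(40r)\rfloor$. Split the remaining $n-o(n)$ items evenly between the hubs, and join each one to its hub by $n$ parallel edges.

Under independent noise of rate $r$, the product of the labels along a path has correlation $(1-2r)^k\ge e^{-4rk}\ge n^{-1/10}$ with $y_uy_v$. The majority over the paths is wrong with probability at most $\exp(-Mn^{-1/5}/2)$. Majorities over the parallel edges are wrong with exponentially small probability. Only $o(n)$ items lie on the paths, so $\OPT_r=o(n)$.

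Now give the hubs and the path items independent uniform labels, and give every other item the label of its hub. Mark each edge with probability $1/k$. Each path has a marked edge with probability $\theta\ge1-1/e>1/2$. Independently on each such path, the adversary flips one marked edge with probability $1/(2\theta)$. It flips nothing else. The product of the labels along each path is then a fair coin, independent of $y_u$, $y_v$ and the other paths. Given this product, the labels on the path are uniform, because its inner items are.

So the data are independent of $y_uy_v$. Outside the paths, the two possible clusterings are at misclassification distance $n/2-o(n)$ from each other. By the triangle inequality, every algorithm has $\E\,\ER(\hat y,y)\ge n/4-o(n)\ge n/5$.
\end{proof}

\end{document}
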